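# STABLE m-STEP TERMINATION OF SUITABLY SCALED QUASI-NEWTON METHODS ON SINGULAR QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact arithmetic and exact line searches, the Davidon-Fletcher-Powell (DFP) method solves a solvable convex quadratic problem in at most $m$ iterations, where $m$ is the rank of the $n\times n$ Hessian $Q$. This theorem is extended to computations in which every iteration commits an error of size $\delta$, measured in the energy norm for the iterate and in a corresponding relative trace norm for the matrix. Let $H_0$ be the initial matrix. If the nonzero eigenvalues of $H_0Q$ are at least 1, then DFP, BFGS and every method of the convex Broyden class reach an error of at most $200\,m\,\delta$ within $m$ iterations, whatever the condition number. The order $m$ is best possible. An explicit bound is also given for arbitrary $H_0>0$. The amplification of errors remains $O(m)$ for eigenvalues down to $1/2$, and can be exponential in $m$ below that threshold. When $H_0$ is a multiple of the identity that meets the threshold, $O(\log(n\kappa/\epsilon))$ bits of floating-point precision give relative accuracy $\epsilon$ within $m$ iterations, where $\kappa$ measures the spread of these eigenvalues about 1. The conjugate gradient method, in contrast, can amplify one line search error exponentially under every scaling.

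## 1. Introduction

Finite termination on quadratic functions is the usual justification for conjugate direction methods [2,3,4]. Cheng and Powers [1] showed that a singular Hessian does not destroy it: the conjugate gradient (CG) and DFP methods, and their relatives, need at most $m=\operatorname{rank}Q$ iterations. Their Appendix B lowers the count to the number of distinct nonzero eigenvalues. Later work allows skipped updates and limited memory [6,7]. These theorems assume exact computation, and give no bound on the error at the $m$th iterate when the iterations are slightly wrong.

For CG the property is known to be fragile. Greenbaum [13] showed that in finite precision the method behaves like exact CG on a larger matrix. The precision needed for $n$-step termination is Problem 2.17 of Ref. 14, and Sinha [15] obtains a sufficient precision by comparing the computed recurrence with the exact one. Stable termination is known for nonsingular systems when the basis is explicitly orthogonalized, as in GMRES [16].

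Less is known about quasi-Newton methods. Lenard [8] gave conditions on line search errors under which DFP keeps its asymptotic rates. Numerical studies [7,9,10] examine BFGS under rounding and noise, and find it less sensitive to rounding than CG. Oren and Luenberger [11] and Powell [12] observed that the scale of the initial matrix affects the sensitivity to line search and rounding errors. We know of no published bound on the error of DFP or BFGS after $m$ inexact iterations that is polynomial in $m$, even for nonsingular problems.

This paper supplies such a bound for the convex Broyden class. Let $\lambda_1\ge\dots\ge\lambda_m$ be the nonzero eigenvalues of $H_0Q$. Errors in the sense of Definition 2.1 are amplified by at most

$$200\,m\,\max(1,\lambda_m^{-3})\prod_{i=1}^m\max(1,\lambda_i^{-1}-1).$$

Large eigenvalues do not enter. Multiplying $H_0$ by a sufficiently large scalar leaves the exact iterates unchanged and reduces this factor to $200\,m$. No extra iteration, restart or reorthogonalization is used. The CG and DFP assertions of Theorem 1 of Ref. 1 are the case of zero error.

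Section 2 describes the methods and the error model. Section 3 states the main theorem and its floating-point version. Section 4 proves lower bounds and compares the quasi-Newton methods with CG.

## 2. Problem Formulation and Algorithms

The function to be minimized over $R^n$ is

$$f(x)=\tfrac12\langle x,Qx\rangle+\langle x,w\rangle+f_0,\qquad Q=Q^T\ge0,\quad w\in R(Q),\tag{2.1}$$

where $R(Q)$ is the range of $Q$ and $m=\operatorname{rank}Q\ge1$. The gradient is $g(x)=Qx+w$. The minimum points form a translate of the null space $N(Q)$, and $\bar x_0$ denotes the one nearest to the starting point $x_0$. The Euclidean and spectral norms are written $\|\cdot\|$. The trace norm, or sum of the singular values, is written $\|\cdot\|_1$.

An *exact iteration* maps a pair $(x,H)$, with $H$ symmetric, to $(x^+,H^+)$, where

$$S=-Hg(x),\quad \alpha=-\frac{\langle S,g(x)\rangle}{\langle S,QS\rangle},\quad x^+=x+\alpha S,\quad p=x^+-x,\quad y=g(x^+)-g(x),\tag{2.2}$$

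$$H^+=H+\frac{pp^T}{\langle p,y\rangle}-\frac{Hy\,(Hy)^T}{\langle y,Hy\rangle}+\theta\langle y,Hy\rangle\,dd^T,\qquad d=\frac{p}{\langle p,y\rangle}-\frac{Hy}{\langle y,Hy\rangle}.\tag{2.3}$$

The parameter $\theta\in[0,1]$ may change at every iteration. The choice $\theta=0$ gives DFP and $\theta=1$ gives BFGS. The initial matrix $H_0$ is positive definite.

Define

$$z=Q^{1/2}(x-\bar x_0),\qquad G=Q^{1/2}HQ^{1/2}\big|_{R(Q)},\qquad r=\|z\|=\sqrt{2(f(x)-\min f)}.$$

Thus $z$ and $G$ are a vector and a symmetric operator in the $m$-dimensional space $R(Q)$. The eigenvalues of $G_0$ are the nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of $H_0Q$. Put

$$\Lambda=\max(1,\lambda_m^{-1}),\qquad \Gamma=\prod_{i=1}^m\max(1,\lambda_i^{-1}-1).\tag{2.4}$$

**Property 2.1:** Let $z\ne0$ and $G>0$, and set

$$B=G^{-1},\quad u=\frac{Gz}{\|Gz\|},\quad t=\langle u,z\rangle,\quad \Pi=I-uu^T,\quad \omega=\frac1{\langle z,Gz\rangle}.$$

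Then the exact iteration is well defined, and

(i) $z^+=\Pi z$ and $Bu=\omega tz$;

(ii) $G^+>0$ and $(G^+)^{-1}=\Pi B\Pi+uu^T-\chi\,z^+z^{+T}$ for some $\chi\in[0,\omega]$;

(iii) if $aI\le G\le bI$ with $0<a\le1\le b$, then $aI\le G^+\le bI$.

*Proof:* Substitution gives $Q^{1/2}S=-Gz$, $Q^{1/2}p=-tu$ and $y=-tQ^{1/2}u$, with $t>0$. This proves (i), and shows that $G^+$ is obtained from $G$ by formula (2.3) with $p=y=u$. The standard direct and inverse forms of the two extreme updates (Ref. 19, Section 6.1) become

$$G_{\rm DFP}^{-1}=\Pi B\Pi+uu^T,\qquad G_{\rm BFGS}=\Pi G\Pi+uu^T,\qquad G_{\rm BFGS}^{-1}=B-\omega zz^T+uu^T.$$

Since $G^+$ is a convex combination of $G_{\rm DFP}$ and $G_{\rm BFGS}$, the first two formulas give (iii) and $G^+>0$. Since $(B-\omega zz^T)u=0$, the third gives $G_{\rm BFGS}^{-1}=G_{\rm DFP}^{-1}-\omega z^+z^{+T}$. Finally $G_{\rm DFP}\le G^+\le G_{\rm BFGS}$, so $0\le G_{\rm DFP}^{-1}-(G^+)^{-1}\le\omega z^+z^{+T}$. This implies (ii). ∎

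Now let $(x_k,H_k)$ be a computed sequence with symmetric matrices. A superscript $+$ denotes the result of one exact iteration from the computed pair.

**Definition 2.1:** Suppose $r_k>0$ and $G_k>0$. Iteration $k$ is *$\delta$-accurate* if

$$\|z_{k+1}-z_k^+\|\le\delta,\qquad \big\|(G_k^+)^{-1/2}(G_{k+1}-G_k^+)(G_k^+)^{-1/2}\big\|_1\le\delta/r_k.\tag{2.5}$$

**Remark 2.1:** The errors are otherwise arbitrary, and errors in the null space are unrestricted. The matrix tolerance grows as $r_k$ decreases, because the update is then formed from shorter vectors carrying the same absolute error. A matrix bound in the spectral norm implies (2.5) with $m\delta$ in place of $\delta$.

## 3. The Main Convergence Theorem

Two algebraic facts are used in the proof. For a square matrix $X$ with singular values $s_1\ge s_2\ge\cdots$, let

$$\Phi(X)=\prod_i\max(1,s_i).$$

Then $|\det X|\le\Phi(X)$, and $\Phi(I-G_0^{-1})=\Gamma$.

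**Property 3.1:**

(i) $\Phi(Z^TXZ)\le\Phi(X)$ whenever $\|Z\|\le1$. In particular, passing to a principal submatrix does not increase $\Phi$.

(ii) $\Phi(X+Y)\le(1+\|Y\|)\Phi(X)$ if $Y$ has rank one, and $\Phi(X+Y)\le e^{\|Y\|_1}\Phi(X)$ for every $Y$.

*Proof:* Multiplication by a contraction increases no singular value, which gives (i). Next, $\Phi(X)$ is the maximum of $|\det X'|$ over $X'=U^TXV$, where $U$ and $V$ each have $j\ge0$ orthonormal columns and an empty determinant is 1. We have

$$\det(X'+ab^T)=\det X'+b^T\operatorname{adj}(X')\,a.$$

The norm of $\operatorname{adj}X'$ is the product of the $j-1$ largest singular values of $X'$, and so is at most $\Phi(X)$. This proves the rank-one bound. Applying it to each term of a singular value decomposition of $Y$ gives the general bound. ∎

**Property 3.2:** Let $\tau_k,\Omega_k$ $(i\le k\le J)$ and $\beta$ be real numbers. Starting from $a_i=1$ and $\nu_i=\beta$, define

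$$c_k=\tau_k(\nu_k+\Omega_ka_k),\qquad a_{k+1}=a_k-\tau_kc_k,\qquad \nu_{k+1}=\nu_k+\Omega_k\tau_kc_k.\tag{3.1}$$

Then

$$a_{J+1}=\det(I-T-\beta\tau\tau^T),\qquad T_{kl}=\tau_k\tau_l\,\Omega_{\min(k,l)}\quad(i\le k,l\le J).$$

*Proof:* Eliminating $a_k$ and $\nu_k$ gives $(I+V)c=b$. Here $b_k=\tau_k(\beta+\Omega_k)$, and $V$ is strictly lower triangular with $V_{kl}=\tau_k\tau_l(\Omega_k-\Omega_l)$ for $l<k$. Since $\det(I+V)=1$,

$$a_{J+1}=1-\tau^T(I+V)^{-1}b=\det(I+V-b\tau^T).$$

Entry by entry, $b\tau^T-V=T+\beta\tau\tau^T$. ∎

**Theorem 1:** Apply the method (2.2)–(2.3) to problem (2.1), with any $x_0$, any $H_0>0$ and any parameters $\theta_k\in[0,1]$. Let $\delta\ge0$ and

$$K=200\,m\,\Lambda^3\,\Gamma.$$

Suppose that iteration $k$ is $\delta$-accurate whenever $k<m$ and $r_0,\dots,r_k$ all exceed $K\delta$. Then these iterations keep $G_k$ positive definite, and

$$r_k\le K\delta\qquad\text{for some }k\le m.$$

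In particular, $K=200\,m$ if $\lambda_m\ge1$, and $K\le1600\,m$ if $\lambda_m\ge1/2$.

*Proof:* The proof is given in Appendix A. It does not compare the computed run with the exact run. Instead, it shows that the loss of conjugacy along the computed run satisfies (3.1) with small forcing terms. By Property 3.2 the response to each term is a determinant, and Property 3.1 bounds these determinants by $3\Lambda\Gamma$. If the conclusion failed, there would be $m+1$ independent directions in $R(Q)$.

**Remark 3.1:** For $\delta=0$ this is the DFP assertion of Theorem 1 of Ref. 1. The CG assertion follows because exact CG has the same iterates as exact DFP with $H_0=I$. That theorem also lists Powell's derivative-free method, which is not treated here. It needs an additional hypothesis even without errors, as Zangwill [18] observed. For instance, on $\xi^2+\xi\eta+\eta^2$ from $(1,-2)$, the first search makes no move, the first coordinate direction is discarded, and the method stops at the non-optimal point $(1,-1/2)$.

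The simplest source of error is the line search.

**Property 3.3:** Suppose that only the step lengths are inexact, and that $|\langle g(x_{k+1}),S_k\rangle|\le\gamma|\langle g(x_k),S_k\rangle|$ for a fixed $\gamma<1$. Then $r_m\le K\gamma r_0$. If $\lambda_m\ge1$, then, without restarts,

$$r_{jm}\le(200\,m\gamma)^j\,r_0,\qquad j=1,2,\dots$$

(A run that reaches a minimum point is understood to remain there.)

*Proof:* The step is $1+\gamma_k$ times the exact step, with $|\gamma_k|\le\gamma$. Hence $r_{k+1}^2=r_k^2-(1-\gamma_k^2)t_k^2\le r_k^2$. Formula (2.3) is unchanged by a common scaling of $p$ and $y$, so $H_{k+1}=H_k^+$. Theorem 1 therefore applies with $\delta=\gamma r_0$. By Property 2.1(iii) the condition $G_k\ge I$ is inherited, and the argument can be repeated from every $(x_{jm},H_{jm})$. ∎

Thus, if $\lambda_m\ge1$, the fixed tolerance $\gamma=1/(400m)$ halves the error every $m$ iterations, however ill-conditioned the problem is.

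In floating-point arithmetic the stored Hessian need not be exactly singular, the stored problem need not have a minimum, and the iterates can drift in $N(Q)$. The next theorem covers all three effects. We use the standard model, in which each arithmetic operation has relative error at most $\epsilon_M$ and there is no overflow or underflow.

**Theorem 2:** There is an absolute constant $c$ with the following property. Consider problem (2.1) with $H_0=hI$, $h>0$, and put

$$\kappa=\frac{\max(1,\lambda_1)}{\min(1,\lambda_m)},\qquad R=\|x_0\|+\|\bar x_0\|.$$

Let the stored data satisfy $\|\tilde Q-Q\|\le\epsilon_M\|Q\|$ and $\|\tilde w-w\|\le\epsilon_M\|w\|$. Evaluate (2.2)–(2.3) with these data in floating-point arithmetic, computing each gradient from $\tilde Qx+\tilde w$ and storing one triangle of $H$. Then some iterate $x_k$ with $k\le m$ is reached without division by zero and satisfies

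$$\|x_k-\bar x_0\|\le(2n\kappa)^c\,\Gamma\,\epsilon_M R.$$

*Proof:* See Appendix B.

**Remark 3.2:** Any positive lower bound on the smallest nonzero eigenvalue of $Q$ allows $h$ to be chosen so that $\lambda_m\ge1/2$, and then $\Gamma=1$. An error of at most $\epsilon R$ is then reached within $m$ iterations using $c\log_2(2n\kappa)+\log_2(1/\epsilon)$ bits. Taking $h$ too large by a factor $F$ costs only $O(\log F)$ further bits. For $x_0=0$ the point approximated is the minimum norm solution, as in the exact theory of Ref. 1.

**Example:** Take the problem used in Ref. 1,

$$Q=\begin{bmatrix}1&0&1\\0&1&0\\1&0&1\end{bmatrix},\qquad w=0,\qquad x_0=[1\ 1\ 1]^T,$$

and apply DFP with $H_0=hI$. In an eigenbasis of $R(Q)$ we have $G_0=h\operatorname{diag}(2,1)$, $z_0=(2,1)$ and $u_0=(4,1)/\sqrt{17}$. Let the first line search miss by $\delta$. In the basis formed by $u_0$ and $(-1,4)/\sqrt{17}$,

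$$z_1=(\pm\delta,\ 2/\sqrt{17}),\qquad G_1=\operatorname{diag}(1,\ 34h/33).$$

An exact second iteration gives

$$r_2=\Big|1-\frac{33}{34h}\Big|\,\delta+O(\delta^2).$$

The coefficient is below 1 for every $h\ge1/2$, and is about 96 for $h=0.01$. The exact iterates are the same for all $h$.

## 4. Comparison of Quasi-Newton and Conjugate Gradient Methods

We use the following classical facts about exact iterations started from $(z_0,G_0)$ (Refs. 4 and 5; Ref. 19, Section 5.1 and Theorem 6.4). Up to termination:

- $z_k=q(G_0)z_0$, where $q$ minimizes $\|q(G_0)z_0\|$ among polynomials of degree at most $k$ with $q(0)=1$.
- The vectors $u_0,\dots,u_{k-1}$ are an orthonormal basis of $U_k=\operatorname{span}\{G_0z_0,\dots,G_0^kz_0\}$. Moreover $z_k\perp U_k$, and $G_k$ is the identity on $U_k$.
- If $H_0=hI$, the same iterates are produced by the CG method, which has $S_0=-g_0$ and $S_k=-g_k+(\|g_k\|^2/\|g_{k-1}\|^2)S_{k-1}$, where $g_k=g(x_k)$.

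**Property 4.1:** Let $G>0$, and let $E=\operatorname{span}\{z,Gz,\dots\}$ have dimension $j$. Let $\sigma_1,\dots,\sigma_j$ be the eigenvalues of $G$ on $E$, and let $b\perp E$ be a unit eigenvector with eigenvalue $\lambda$. Then, as $\delta\to0$, $j$ exact iterations from $(z+\delta b,G)$ end at

$$\delta\prod_{i=1}^j(1-\lambda/\sigma_i)\,b+O(\delta^2).$$

*Proof:* The optimal polynomial minimizes $\|q(G)z\|^2+\delta^2q(\lambda)^2$. The first term is a strictly convex quadratic in the $j$ free coefficients, and vanishes at $q_0(s)=\prod_i(1-s/\sigma_i)$. Hence $q=q_0+O(\delta^2)$. ∎

**Theorem 3:** Consider problem (2.1), and suppose $\lambda_1>\dots>\lambda_m$ with $m\ge2$.

(i) Fix the parameters $\theta_k\in[0,1]$. For every

$$K'<K_0:=\sum_{k=1}^m\ \prod_{i=k+1}^m|1-\lambda_i^{-1}|$$

there are $x_0$, $\delta>0$ and $m$ $\delta$-accurate iterations with $r_k>K'\delta$ for all $k\le m$. Moreover $K_0\ge\Gamma/\Lambda$, and $K_0\ge m/2$ if $\lambda_m\ge2m$.

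(ii) Let $H_0=hI$. For every

$$K'<\prod_{i=2}^m(\lambda_1/\lambda_i-1)$$

there is a CG run whose only error is in the first step length, displacing $z_1$ by some $\delta>0$, with $r_k>K'\delta$ for all $k\le m$.

*Proof:* Let $b_1,\dots,b_m$ be orthonormal eigenvectors of $G_0$ for $\lambda_1,\dots,\lambda_m$.

(i) Take $z_0=\sum_i\tau^ib_i$ with $\tau>0$. The exact run needs all $m$ iterations. Hence the vectors $z_k,G_kz_k,\dots$ span the invariant subspace $U_k^\perp$. Let $\sigma_{ki}$ $(k<i\le m)$ be the eigenvalues of $G_k$ on that subspace.

Keep the matrix updates exact and add an error to each of $z_1,\dots,z_m$. The final vector $z_m$ is a smooth function of these errors near zero. By Property 4.1 with $b=u_0$ and $\lambda=1$, its derivative with respect to an error along $u_0$ in $z_k$ is $\prod_{i>k}(1-1/\sigma_{ki})\,u_0$. Errors $\pm\delta u_0$ with suitable signs therefore give

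$$r_m=\delta\sum_{k=1}^m\prod_{i>k}|1-1/\sigma_{ki}|+O(\delta^2),$$

while $r_0,\dots,r_{m-1}$ stay away from zero as $\delta\to0$.

Now let $\tau\to0$ in the exact run. Applying the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_k$ to $G_0z_0$ shows that $U_k$ contains a vector $b_i+O(\tau)$ for each $i\le k$. Hence $u_{k-1}u_{k-1}^T\to b_kb_k^T$. By continuity of the update,

$$G_k\to\operatorname{diag}(1,\dots,1,\lambda_{k+1},\dots,\lambda_m).$$

Thus $\sigma_{ki}\to\lambda_i$. Choosing first $\tau$ and then $\delta$ small gives the required run.

Let $j$ be the number of eigenvalues that are at least $1/2$. If $j\ge1$, the term $k=j$ of $K_0$ equals $\Gamma$. If $j=0$, the term $k=1$ is at least $\Gamma/\Lambda$. If $\lambda_m\ge2m$, every term is at least $(1-1/(2m))^m\ge1/2$.

(ii) We may take $h=1$. Let $z_0=b_1+\tau(b_2+\dots+b_m)$. The exact first step length is $1/\lambda_1+O(\tau^2)$. Multiply it by $1-\tau\rho$, where $\rho>0$ is fixed. Then $\delta=\tau\rho(1+O(\tau))$ and

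$$z_1=\tau(z^*+\rho b_1)+O(\tau^2),\qquad z^*=\sum_{i\ge2}(1-\lambda_i/\lambda_1)b_i,\qquad S_1=-g_1+O(\tau^2).$$

As $\tau\to0$, the pair $(z_1,S_1)/\tau$ tends to the initial state of a fresh CG run from $z^*+\rho b_1$. The next $m-1$ iterations are homogeneous in this pair. They are continuous at the limit, since the fresh run does not terminate in fewer than $m$ iterations. Letting $\tau\to0$ and then $\rho\to0$, Property 4.1 gives $r_m/\delta\to\prod_{i\ge2}(\lambda_1/\lambda_i-1)$. Since $r_k$ is nonincreasing, (ii) follows. ∎

**Remark 4.1:** For $\lambda_m\ge1$ the linear growth of $K$ cannot be improved. For every simple spectrum, $K$ is within a factor $200\,m\Lambda^4$ of the best constant. If the eigenvalues are distinct and at most $a<1/2$, then $K_0\ge(1/a-1)^{m-1}$, so the threshold $1/2$ cannot be lowered.

**Remark 4.2:** Let $\lambda_2,\dots,\lambda_m$ be distinct points of $[1,2]$ and let $\lambda_1\ge6$. Then DFP and BFGS amplify errors committed at all iterations by at most $200\,m$. The CG method can amplify one error by more than $(\lambda_1/2-1)^{m-1}/2$, and this does not change when the problem is multiplied by a scalar. The mechanism is the familiar sensitivity of CG to a large outlying eigenvalue.

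**Remark 4.3:** The rank in Theorem 1 cannot be replaced by the number of distinct eigenvalues. Let these be $\sigma_1>\dots>\sigma_j\ge1$, with $\sigma_1$ double. Start as in the proof of (i), using one eigenvector for each value, and displace $z_1$ by $\delta$ along the unused eigenvector of $\sigma_1$. The first update does not change that eigenpair. By Property 4.1, $r_j/\delta$ approaches $\prod_{i\ge2}(\sigma_1/\sigma_i-1)$, which can be arbitrarily large.

## 5. Concluding Remarks

For the convex Broyden class, termination in $\operatorname{rank}Q$ iterations withstands small errors provided that the initial matrix is not too small. The update replaces each eigenvalue it has used by 1, and errors left in old directions are afterwards multiplied by factors of the form $1-1/\lambda$. These have modulus at most 1 exactly when $\lambda\ge1/2$. The CG method leaves the used eigenvalue in place, which accounts for its different behavior.

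The lower bounds concern worst-case errors and are not predictions of actual rounding. The constant 200 and the exponent $c$ have not been optimized. Theorems 1 and 2 guarantee an accurate iterate by step $m$, and do not describe a run continued beyond that accuracy.

## Appendix A. Proof of Theorem 1

If $r_k>K\delta$ then $\delta/r_k<1$, so (2.5) and Property 2.1 give $G_{k+1}>0$. Suppose, for a contradiction, that $r_k>K\delta$ for all $k\le m$. If $\delta=0$, increase it slightly, so that we may assume $\delta>0$. Put

$$\varepsilon=K\delta,\qquad \eta=1/K,\qquad\text{so that}\quad \delta/r_k<\eta,\quad m\Lambda^3\Gamma\eta=1/200.$$

The quantities $B_k,u_k,t_k,\Pi_k,\omega_k$ of Property 2.1 are defined for $0\le k\le m$, and

$$z_{k+1}=\Pi_kz_k+e_k,\qquad\|e_k\|\le\delta\qquad(k<m).$$

**Step 1. Two sums.** If $s_{k+1}=\Pi_ks_k$ for $i\le k<J$, the Pythagorean theorem gives

$$\sum_{k=i}^{J-1}\langle u_k,s_k\rangle^2+\|s_J\|^2=\|s_i\|^2.\tag{A.1}$$

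Apply this separately to the contributions of $z_i,e_i,\dots,e_{J-1}$ to the sequence $z_k$. The triangle inequality gives

$$\Big(\sum_{k=i}^{J-1}t_k^2+r_J^2\Big)^{1/2}\le r_i+m\delta\le1.1\,r_i\qquad(i\le J\le m).\tag{A.2}$$

For $k<m$ we have $\|\Pi_kz_k\|\ge(1-\eta)r_{k+1}$ and $t_k^2=r_k^2-\|\Pi_kz_k\|^2$. Therefore

$$\frac{t_k^2}{r_k^4}\le\frac1{\|\Pi_kz_k\|^2}-\frac1{r_k^2}\le\frac1{r_{k+1}^2}-\frac1{r_k^2}+\frac{3\eta}{\varepsilon^2}.$$

Summing, and using $t_m\le r_m$ for the last term, we obtain

$$\Big(\sum_{k=0}^m t_k^2/r_k^4\Big)^{1/2}\le\frac{\sqrt{2+3m\eta}}{\varepsilon}\le\frac{1.5}{\varepsilon}.\tag{A.3}$$

**Step 2. Reduction to the DFP update.** This is a perturbed form of Dixon's equivalence [5]. With $\chi_k$ from Property 2.1(ii), define

$$\mu_0=0,\quad\mu_{k+1}=\mu_k+\chi_k,\qquad M_k=B_k+\mu_kz_kz_k^T,\qquad\Omega_k=\omega_k+\mu_k.$$

Then $M_k>0$ and $M_ku_k=\Omega_kt_kz_k$. Consequently

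$$0\le\mu_{k+1}\le\Omega_k=\langle z_k,M_k^{-1}z_k\rangle^{-1}\le\|M_k\|/r_k^2.$$

Write $B_k^+=(G_k^+)^{-1}$. Property 2.1(ii) gives

$$\Pi_kM_k\Pi_k+u_ku_k^T=B_k^++\mu_{k+1}z_k^+z_k^{+T}.$$

Hence $M_{k+1}=\Pi_kM_k\Pi_k+u_ku_k^T+\Delta_k$, where

$$\Delta_k=(B_{k+1}-B_k^+)+\mu_{k+1}\big(z_{k+1}z_{k+1}^T-z_k^+z_k^{+T}\big).$$

Let $L_k=\max(1,\|M_k\|)$, so that $L_0=\Lambda$ and $\|B_k^+\|\le L_k$. If $Y$ is the matrix whose trace norm appears in (2.5), then

$$B_{k+1}-B_k^+=-(B_k^+)^{1/2}Y(I+Y)^{-1}(B_k^+)^{1/2}.$$

The difference of outer products in $\Delta_k$ has trace norm at most $2\delta r_k+\delta^2$. Thus

$$\|\Delta_k\|_1\le L_k\frac{\delta}{r_k}\Big(\frac1{1-\eta}+2+\eta\Big)\le3.1\,L_k\frac\delta{r_k}.$$

It follows that $L_k\le(1+3.1\eta)^m\Lambda\le1.1\Lambda$, and so

$$\|M_k\|\le1.1\Lambda,\qquad\Omega_k\le1.1\Lambda/r_k^2,\qquad\|\Delta_k\|_1\le4\Lambda\delta/r_k.\tag{A.4}$$

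The matrices $D_k=I-M_k$ satisfy $\Phi(D_0)=\Gamma$ and

$$D_ku_k=u_k-\Omega_kt_kz_k,\qquad D_{k+1}=\Pi_kD_k\Pi_k-\Delta_k.\tag{A.5}$$

**Step 3. Bounds on determinants.** Fix $J\le m$. Put $\tau_k=t_k$ and $\Omega'_k=\Omega_k$ for $k<J$, and

$$\tau_J=r_J,\qquad\Omega'_J=\langle z_J,M_Jz_J\rangle/r_J^4\le1.1\Lambda/r_J^2.$$

The last pair represents a fictitious step along $z_J$. Let $T_{kl}=\tau_k\tau_l\Omega'_{\min(k,l)}$ for $0\le k,l\le J$.

**Lemma A.1:** Let $k<J$, let $\mathcal I\subset\{k+1,\dots,J\}$, and let $\beta\in\{0,-\Omega_k\}$. The principal minor of $I-T-\beta\tau\tau^T$ with index set $\mathcal I$ has modulus at most $3\Lambda\Gamma$.

*Proof:* For $\xi\in R^{J+1}$ define, backwards,

$$\zeta_J=\xi_Jz_J/r_J,\qquad\zeta_i=\Pi_i\zeta_{i+1}+\xi_iu_i.$$

Since $\|\zeta_i\|^2\le\|\zeta_{i+1}\|^2+\xi_i^2$, each linear map $\xi\mapsto\zeta_i$ is a contraction. We have $\langle\zeta_J,D_J\zeta_J\rangle=\xi_J^2(1-\Omega'_J\tau_J^2)$, and for $i<J$, by (A.5),

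$$\langle\zeta_i,D_i\zeta_i\rangle=\langle\zeta_{i+1},(D_{i+1}+\Delta_i)\zeta_{i+1}\rangle+\xi_i^2(1-\Omega_it_i^2)-2\Omega_it_i\xi_i\langle\Pi_iz_i,\zeta_{i+1}\rangle.$$

Also $\langle z_i,\zeta_i\rangle=\langle\Pi_iz_i,\zeta_{i+1}\rangle+t_i\xi_i$ and $\Pi_iz_i=z_{i+1}-e_i$. Hence

$$\langle\Pi_iz_i,\zeta_{i+1}\rangle=\sum_{j>i}\tau_j\xi_j-\sum_{l=i}^{J-1}\langle e_l,\zeta_{l+1}\rangle.$$

Summation over $i$ yields

$$\langle\zeta_0,D_0\zeta_0\rangle=\xi^T(I-T)\xi+\sum_{l<J}\Big[\langle\zeta_{l+1},\Delta_l\zeta_{l+1}\rangle+2\langle e_l,\zeta_{l+1}\rangle\sum_{i\le l}\Omega_it_i\xi_i\Big].$$

Regard the two terms in the bracket as symmetric quadratic forms in $\xi$. By (A.3) and (A.4), their trace norms are at most $4\Lambda\eta$ and $2\delta(1.1\Lambda)(1.5/\varepsilon)\le4\Lambda\eta$. Therefore

$$I-T=Z^TD_0Z+Y',\qquad\|Z\|\le1,\quad\|Y'\|_1\le8m\Lambda\eta\le0.04.$$

Property 3.1 gives $\Phi(I-T)\le e^{0.04}\Gamma$, and the same bound holds for principal submatrices. By (A.2) and (A.4), the restriction of $\beta\tau\tau^T$ to $\mathcal I$ has norm at most $1.1^3\Lambda$. The minor is thus at most $e^{0.04}(1+1.1^3\Lambda)\Gamma\le3\Lambda\Gamma$ in modulus. ∎

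**Step 4. The loss of conjugacy.** We measure the dependence of the $u_k$ through products of the projectors $\Pi_k$, in the spirit of Paige [17]. For $\pi\in R^{m+1}$ define

$$v_0=0,\qquad v_{k+1}=\Pi_kv_k+\pi_ku_k,\qquad c_k=\langle u_k,v_k\rangle\qquad(0\le k\le m).$$

Since $\dim R(Q)=m$, there is a unit vector $\pi$ for which $v_{m+1}=0$. Fix it. From $\|v_{k+1}\|^2=\|v_k\|^2-c_k^2+\pi_k^2$ we get

$$\|v_k\|\le1,\qquad\sum_{k=0}^mc_k^2=1.\tag{A.6}$$

Define

$$a_k=\langle z_k,v_k\rangle,\qquad\nu_k=\sum_{i<k}\Omega_it_ic_i,\qquad s_k=D_kv_k-\nu_kz_k,\qquad\ell_k=\langle u_k,s_k\rangle.$$

The first identity in (A.5) gives $\langle u_k,D_kv_k\rangle=c_k-\Omega_kt_ka_k$. Together with the definitions, this yields

$$c_k=t_k(\nu_k+\Omega_ka_k)+\ell_k\qquad(k\le m),\tag{A.7}$$

$$a_{k+1}=a_k-t_kc_k+\langle e_k,v_{k+1}\rangle,\qquad\nu_{k+1}=\nu_k+\Omega_kt_kc_k\qquad(k<m).\tag{A.8}$$

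Since $\Pi_kv_{k+1}=v_k-c_ku_k$, (A.5) also gives

$$D_{k+1}v_{k+1}=\Pi_kD_kv_k+\Omega_kt_kc_k\Pi_kz_k-\Delta_kv_{k+1}.$$

Hence

$$s_0=0,\qquad s_{k+1}=\Pi_ks_k+\psi_k,\qquad\psi_k=-\Delta_kv_{k+1}-\nu_{k+1}e_k.\tag{A.9}$$

Equations (A.7)–(A.8) are the recurrence (3.1) with zero initial data, except that step $k$ adds

$$\langle e_k,v_{k+1}\rangle\,(1,0)-t_k\ell_k\,(1,-\Omega_k)$$

to the pair $(a_{k+1},\nu_{k+1})$. Put

$$X=3\Lambda\Gamma\sum_{k<m}\big(\delta+t_k|\ell_k|\big).$$

Superposition, Property 3.2 and Lemma A.1 with $\mathcal I=\{k+1,\dots,J-1\}$ show that $|a_J|\le X$ for every $J\le m$. Now append one unforced step of (3.1) with coefficients $\tau_J,\Omega'_J$. The same argument with $\mathcal I=\{k+1,\dots,J\}$ shows that

$$|a_J-r_J^2(\nu_J+\Omega'_Ja_J)|\le X.$$

Therefore

$$|a_J|\le X,\qquad r_J^2|\nu_J|\le(2+1.1\Lambda)X\le4\Lambda X\qquad(J\le m).\tag{A.10}$$

**Step 5. The contradiction.** By (A.2), (A.4), (A.6) and (A.10),

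$$r_{k+1}\|\psi_k\|\le F:=4.4\Lambda\delta+4\Lambda\eta X.$$

By (A.9) and (A.1), the contribution of $\psi_i$ to the sequence $(\ell_k)$ is supported on $k>i$ and has Euclidean norm at most $\|\psi_i\|$. The Cauchy-Schwarz inequality and (A.2) then give

$$\sum_{k<m}t_k|\ell_k|\le1.1\sum_{i<m}r_{i+1}\|\psi_i\|\le1.1\,mF,\qquad\Big(\sum_{k=0}^m\ell_k^2\Big)^{1/2}\le\frac{mF}\varepsilon.$$

It follows that

$$X\le3\Lambda\Gamma(m\delta+1.1\,mF)\le18\,m\Lambda^2\Gamma\delta+0.1X.$$

Thus $X\le20\,m\Lambda^2\Gamma\delta$. Hence $\Lambda X/\varepsilon\le0.1$ and $mF/\varepsilon\le0.024$.

Finally, $|\nu_k+\Omega_ka_k|\le5.1\Lambda X/r_k^2$ by (A.4) and (A.10). From (A.7) and (A.3),

$$\Big(\sum_{k=0}^mc_k^2\Big)^{1/2}\le5.1\Lambda X\cdot\frac{1.5}\varepsilon+0.024<0.8.$$

This contradicts (A.6), and the theorem is proved. ∎

## Appendix B. Proof of Theorem 2

Replacing $f$ by $hf$ and $H_k$ by $H_k/h$ preserves the iterates and all relative rounding errors, so we take $h=1$. The nonzero eigenvalues of $Q$ then lie in $[1/\kappa,\kappa]$, and $\|w\|=\|Q\bar x_0\|\le\kappa R$. Assume $R>0$, and put $\rho=\epsilon_MR$. Write $a\lesssim b$ for $a\le(2n\kappa)^Cb$ with an absolute constant $C$. Let $P$ be the orthogonal projector onto $R(Q)$.

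**Step 1. The null space.** When $G>0$, the matrix $H$ has a unique representation on $R(Q)\oplus N(Q)$ of the form

$$H=\begin{bmatrix}I\\W^T\end{bmatrix}A\begin{bmatrix}I&W\end{bmatrix}+\begin{bmatrix}0&0\\0&\Sigma\end{bmatrix},\qquad A>0.$$

Initially $W=0$ and $\Sigma=I$. In an exact iteration $g(x)$ and $y$ lie in $R(Q)$. Hence $p$, $Hy$ and $d$ all have the form $(a,W^Ta)$, and

$$W^+=W,\qquad\Sigma^+=\Sigma,\qquad(I-P)p=W^TPp.\tag{B.1}$$

Call $(x,H)$ *regular* if

$$\|x-\bar x_0\|\le3\kappa R,\qquad(2\kappa)^{-1}I\le G\le2\kappa I,\qquad\|W\|\le1,\qquad\|\Sigma-I\|\le1.$$

**Step 2. One computed iteration.** Let $(x,H)$ be regular with $r>0$, and put $\vartheta=\rho/r$. Then $\|H\|\lesssim1$, $\|x\|\lesssim R$ and $r\lesssim R$, so $\epsilon_M\lesssim\vartheta$. Since $t\ge r/(2\kappa)^2$, the three exact divisors satisfy

$$\langle S,QS\rangle=\|Gz\|^2\ge\frac{r^2}{(2\kappa)^2},\qquad\langle p,y\rangle=t^2\ge\frac{r^2}{(2\kappa)^4},\qquad\langle y,Hy\rangle=t^2\langle u,Gu\rangle\ge\frac{r^2}{(2\kappa)^5}.$$

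The exact vectors $g(x),S,QS,p,y,Hy$ have norms $\lesssim r$. Also $|\alpha|\lesssim1$ and $\|d\|\lesssim1/r$.

Suppose that $\vartheta$ is below a sufficiently small fixed power of $1/(2n\kappa)$. In particular $n\epsilon_M\le1/2$. Then each inner product or matrix-vector product incurs a rounding error $\lesssim\epsilon_M$ times the product of the norms of its operands (Ref. 20, Chapter 3). Following (2.2)–(2.3) in order, and including the errors in the data, gives these differences between computed and exact values.

| Quantity | Error |
|---|---|
| $g(x),\ S,\ QS$ | $\lesssim\rho$ |
| $\langle S,g(x)\rangle,\ \langle S,QS\rangle$ | $\lesssim\vartheta r^2$ |
| $\alpha$ | $\lesssim\vartheta$ |
| $x^+,\ p,\ g(x^+),\ y,\ Hy$ | $\lesssim\rho$ |
| $\langle p,y\rangle,\ \langle y,Hy\rangle$ | $\lesssim\vartheta r^2$ |
| $d$ | $\lesssim\vartheta/r$ |
| $H^+$ | $\lesssim\vartheta$ |

At each division, the smallness of $\vartheta$ makes the computed divisor at least half the exact one. By Property 2.1(iii) and (B.1), the norms of $H^+$, $(G^+)^{-1}$ and $(A^+)^{-1}$ are all $\lesssim1$. The last line of the table therefore gives errors $\lesssim\vartheta$ in $W^+$, in $\Sigma^+$, and in the relative trace norm of (2.5).

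Consequently there is a number $N=(2n\kappa)^{C}\ge2$, with $C$ absolute, such that the following holds with $\delta=N\rho$. From any regular pair with $r>\delta$, the computed iteration is defined and $\delta$-accurate, and its result $(x',H')$ satisfies

$$\|x'-x^+\|\le\delta,\qquad\|W'-W\|\le\delta/r,\qquad\|\Sigma'-\Sigma\|\le\delta/r,\qquad\|x^+-x\|\le Nr.\tag{B.2}$$

**Step 3. The whole run.** We may assume $2m^2N^2\epsilon_M\le1$, since otherwise the theorem holds with $k=0$. Let $K$ be as in Theorem 1. We claim that if $k\le m$ and $r_j>K\delta$ for all $j<k$, then $(x_k,H_k)$ is defined and regular, and

$$\|(I-P)(x_k-x_0)\|\le2m^2N^2\rho\le R.\tag{B.3}$$

This is true for $k=0$. If it is true for the earlier indices, Step 2 applies to all iterations $j<k$, with the following consequences.

First, $r_{j+1}\le r_j+\delta$, so $r_j\le1.1\,r_i$ for $i\le j\le k$. Second, by (2.5) and Property 2.1(iii), the eigenvalues of $G_k$ lie between $(1-1/K)^k/\kappa$ and $(1+1/K)^k\kappa$, and hence in $[1/(2\kappa),2\kappa]$. Third, by (B.2), for $j\le k$,

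$$\max(\|W_j\|,\|\Sigma_j-I\|)\le\sum_{i<j}\delta/r_i\le m/K\le1,\qquad r_j\|W_j\|\le1.1\,m\delta.$$

By (B.1) and (B.2), each computed step thus has a null-space component of norm at most $1.1\,mN\delta+\delta$. Summing gives (B.3). Since $(I-P)\bar x_0=(I-P)x_0$,

$$\|x_k-\bar x_0\|\le\sqrt\kappa\,r_k+2m^2N^2\rho.\tag{B.4}$$

As $r_k\le1.1\,r_0\le1.1\sqrt\kappa R$, the right side is at most $3\kappa R$. The pair is therefore regular, and the claim is proved.

The hypothesis of Theorem 1 now holds, so there is a first index $k\le m$ with $r_k\le K\delta$. For this index, (B.4) together with $m\le n$ and $\Lambda\le\kappa$ gives

$$\|x_k-\bar x_0\|\le\big(200\,n\kappa^{7/2}N\,\Gamma+2n^2N^2\big)\rho\lesssim\Gamma\epsilon_MR.\qquad∎$$

## References

1. Cheng, B.-D. and Powers, W. F., "Convergence of conjugate direction and quasi-Newton methods on singular problems: the finite-dimensional case", AIAA Paper 76-791, 1976.
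2. Hestenes, M. R. and Stiefel, E., "Methods of conjugate gradients for solving linear systems", J. Res. Nat. Bur. Standards, Vol. 49, 1952, pp. 409-436.
3. Fletcher, R. and Powell, M. J. D., "A rapidly convergent descent method for minimization", Computer J., Vol. 6, 1963, pp. 163-168.
4. Broyden, C. G., "Quasi-Newton methods and their application to function minimisation", Math. Comp., Vol. 21, 1967, pp. 368-381.
5. Dixon, L. C. W., "Quasi-Newton algorithms generate identical points", Math. Programming, Vol. 2, 1972, pp. 383-387.
6. Kolda, T. G., O'Leary, D. P. and Nazareth, L., "BFGS with update skipping and varying memory", SIAM J. Optim., Vol. 8, 1998, pp. 1060-1083.
7. Bourhis, J., Cordelier, O., Dussault, J.-P., Mouhtal, O. and Orban, D., "Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems", arXiv:2605.23761, 2026.
8. Lenard, M. L., "Practical convergence conditions for the Davidon-Fletcher-Powell method", Math. Programming, Vol. 9, 1975, pp. 69-86.
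9. Ek, D. and Forsgren, A., "Exact linesearch limited-memory quasi-Newton methods for minimizing a quadratic function", arXiv:1809.10590, 2018.
10. Peng, S., Canessa, G., Ek, D. and Forsgren, A., "Quasi-Newton methods for minimizing a quadratic function subject to uncertainty", arXiv:2109.00072, 2021.
11. Oren, S. S. and Luenberger, D. G., "Self-scaling variable metric (SSVM) algorithms, Part I", Management Science, Vol. 20, 1974, pp. 845-862.
12. Powell, M. J. D., "Updating conjugate directions by the BFGS formula", Math. Programming, Vol. 38, 1987, pp. 29-46.
13. Greenbaum, A., "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences", Linear Algebra Appl., Vol. 113, 1989, pp. 7-63.
14. Amsel, N., et al., "Linear systems and eigenvalue problems: open questions from a Simons workshop", arXiv:2602.05394, 2026.
15. Sinha, M., "Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model", arXiv:2609.08066, 2026.
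16. Paige, C. C., Rozložník, M. and Strakoš, Z., "Modified Gram-Schmidt (MGS), least squares, and backward stability of MGS-GMRES", SIAM J. Matrix Anal. Appl., Vol. 28, 2006, pp. 264-284.
17. Paige, C. C., "A useful form of unitary matrix obtained from any sequence of unit 2-norm n-vectors", SIAM J. Matrix Anal. Appl., Vol. 31, 2009, pp. 565-583.
18. Zangwill, W. I., "Minimizing a function without calculating derivatives", Computer J., Vol. 10, 1967, pp. 293-296.
19. Nocedal, J. and Wright, S. J., Numerical Optimization, 2nd ed., Springer, New York, 2006.
20. Higham, N. J., Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, Philadelphia, 2002.
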